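\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Exact Density Region of Joint Network-Source Codes with Random Transfer Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
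\maketitle

\begin{abstract}
Consider a linear network code which is given in advance, and terminals which wish to decode from sparse parity checks. Terminal $t$ sees the parity-check matrix $HB_tP_t$, where $B_t$ is imposed by the network, $P_t$ is its own change of basis, and the source code $H$ is common to all. We determine how sparse these matrices can be made simultaneously, in the limit of large block length, when the $B_t$ are independent uniform binary matrices and $H$ and the $P_t$ are invertible. For any fixed numbers of sources and terminals and any rational rates, the achievable densities form a region of Slepian-Wolf type. For one source and $K$ terminals of rate $R$, the least common density is $D(R+\frac{1}{KR})$, where $D$ is the binary distortion-rate function; sparsifying at each terminal separately gives $D(R)$. This density vanishes if and only if $KR(1-R)\le 1$. The proof combines the cavity method with the polynomial Freiman-Ruzsa theorem. It establishes that $H$ and the $P_t$ exist, and does not find them efficiently.
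\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
We study how much of the structure of a source code can survive a network code. A source maps its block $x$ to $xH$ and sends the result through a linear network. Terminal $t$ receives $xHB_t$, and may multiply it by a matrix $P_t$ of its choice. It then holds a syndrome of $x$ with respect to $HB_tP_t$, which it decodes using its side information \cite{SW,Wyner}. The designer would like all the matrices $HB_tP_t$ to be sparse, but has only one $H$ with which to serve all terminals.

The rates required for sending correlated sources over a network were found by Ho et al.\ \cite{Ho}. In general they cannot be met by separate source and network codes \cite{Ram}, which has motivated low-complexity schemes that give up some rate, e.g., \cite{SCM}. In \cite{ABCL}, Avin, Borokhovich, Cohen and Lotker proposed to keep the optimal rates, accept the $B_t$ which the network dictates, and apply matrix sparsification \cite{GN} at the design stage. They showed that the best density of $AP$, for one uniform $n\times Rn$ matrix $A$, is $D(R)=h^{-1}(1-R)$, where $h$ is the binary entropy function. This is small only for $R$ near $1$. For dense $B_t$, their $H$ serves only to make each $HB_t$ uniform, so the gain from \emph{optimizing} $H$ was left open.

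The joint problem asks for a sparse form of several subspaces under one change of basis, and its zero-density side is familiar in representation theory. Systems of four subspaces have sparse normal forms \cite{GP}, and nearly split into pieces of bounded size \cite{Elek,Eckert}. Systems without deformations have sparse forms too \cite{Ringel}. A system of five or more subspaces can depend on $\Theta(n^2)$ parameters \cite{Kac}, and counting then forces a positive density. To our knowledge, the optimal density was not known in any such case. Attaining the counting bound requires the invariants of sparse random matrices to retain the largest conceivable entropy at the scale $n^2$. Universality results such as \cite{LMN,Shen} concern the invariants of a single matrix, which carry $O(n)$ bits.

\paragraph{Main Contribution:}
We solve the joint problem for uniform binary transfer matrices and invertible source codes, for any fixed numbers of sources and terminals and any rational rates. Densities are achievable exactly when every set of sparse blocks has enough entropy to describe the corresponding transfer matrices up to changes of basis (Theorem \ref{thm:main}). With one source and $K$ terminals of rate $R$, optimizing $H$ is therefore worth exactly $1/(KR)$ in rate. Four terminals can have vanishing density at any rates, whereas five terminals of rate $1/2$ need a common density of about $0.013$. For one source with binary symmetric side information, and an arbitrarily small excess rate, the sparse matrices can be taken to be good codes. When zero density is achievable, they can also be decoded in polynomial time (Corollary \ref{cor:dec}).

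The converse concerns dense transfer matrices whose size is the block length. It does not constrain a designer who may choose the network code, or repeat a small one many times.

Our analysis compares consecutive block lengths, as in the cavity method \cite{ASS}, and removes correlations by revealing a few random observations, as in \cite{Mon,CKPZ}. The theorem of Gowers, Green, Manners and Tao \cite{GGMT} then describes the remaining uncertainty by a subspace. Abbe et al.\ \cite{ASSV} applied that theorem to posterior distributions, together with a symmetry argument, in their study of Reed-Muller codes.

Section \ref{sec:prelim} sets up the model. Section \ref{sec:main} states and proves the main results. Section \ref{sec:dec} treats decoding, Section \ref{sec:num} evaluates the region, and Section \ref{sec:conc} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
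\paragraph{Network and Source Model:}
There are $J$ sources and $K$ terminals, with positive rational rates $Q_1,\dots,Q_J$ and $R_1,\dots,R_K$. The parameter $n$ ranges over the positive integers for which all $Q_sn$ and $R_tn$ are integers. An \emph{array of size $n$} is a block matrix $B=(B_{st})$ whose block $B_{st}$ is $Q_sn\times R_tn$. Arrays are binary unless another field is named. Source $s$ sends $x_sH_s$, and terminal $t$ computes $\sum_s x_sH_sB_{st}P_t$. With $H=\mathrm{diag}(H_s)$ and $P=\mathrm{diag}(P_t)$, the resulting array is $HBP$. The \emph{orbit} of $B$ is the set of such arrays with $H$ and $P$ invertible. The case $J=1$, $Q_1=1$ is the model of \cite{ABCL} when the largest rate is $1$.

The \emph{density} of a matrix is the fraction of its entries which are non-zero.
\begin{definition}\label{def:ach}
A vector $\delta=(\delta_{st})\in[0,\frac12]^{J\times K}$ is \emph{achievable} if, for every $\epsilon>0$, the following event has probability tending to $1$: the orbit of a uniform array of size $n$ contains an array in which every block $(s,t)$ has density at most $\delta_{st}+\epsilon$.
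\end{definition}
A \emph{$\delta$-array} has independent entries, which are Bernoulli$(\delta_{st})$ in block $(s,t)$. An array $B$ \emph{reduces} to a smaller array $A$ if $A=HBP$ for a block-diagonal $H$ of full row rank and a block-diagonal $P$ of full column rank. Logarithms are binary. Implied constants may depend on the rates and on $\delta$.

\paragraph{The Number of Parameters:}
Let $B$ be an array over any field. Its columns lie in $E=\bigoplus_sE_s$, where $\dim E_s=Q_sn$. Let $V_t(B)\subseteq E$ be the span of the columns of terminal $t$. A subspace $W\subseteq E$ is \emph{split} if $W=\bigoplus_sW_s$ with $W_s\subseteq E_s$, and we then write
\[
c(W)=\sum_sQ_s\dim(E_s/W_s).
\]
For $S\subseteq[J]\times[K]$, let $E^S_t$ be the sum of the $E_s$ with $(s,t)\notin S$. Define
\begin{equation}\label{eq:mu}
\begin{split}
\lambda_S(B)&=\max_{W\text{ split}}\Big\{\sum_tR_t\codim\big(V_t(B)+E_t^S+W\big)-c(W)\Big\},\\
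\mu(S)&=\inf_n\frac1n\min_B\lambda_S(B),
\end{split}
\end{equation}
where in the second line $B$ and $W$ are over the algebraic closure $\overline\F_2$. The function $\lambda_S$ is subadditive under direct sums of arrays: intersect $W$ with one summand and project it to the other. Hence the infimum is also a limit.

Informally, $\mu(S)n^2$ is the number of parameters of the blocks in $S$ which no change of basis can remove. It has a finite description. By Schofield's formula \cite[Theorem 5.4]{Sch}, which holds in all characteristics \cite{CB1}, for every $n$ it equals the dimension of the cokernel of
\[
(X,Y)\mapsto\big(X_sB_{st}+B'_{st}Y_t\big)_{(s,t)\in S},
\]
where the entries of $B$ and $B'$ are independent indeterminates. Our proofs use only \eqref{eq:mu}.

\paragraph{Entropy and Subspaces:}
We write $\Ent$ for entropy and $\MI$ for mutual information. The \emph{deficiency} of a random string $Z$ of $b$ bits is $\Delta(Z)=b-\Ent(Z)$, and $\Delta(Z|\cF)=b-\Ent(Z|\cF)$. It is non-negative and obeys the chain rule. For a subspace $U$, let $u_U$ be a fresh uniform vector in $U$. For random binary vectors $X,Y$ with independent copies $X',Y'$, put
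\[
\dist[X;Y]=\Ent(X'+Y')-\tfrac12\Ent(X)-\tfrac12\Ent(Y).
\]
\begin{fact}[{\cite[Theorem 1.8 and Lemma A.2]{GGMT}}]\label{fact:pfr}
Let $X,Y$ be random vectors in a finite-dimensional space over $\F_2$.
\begin{enumerate}
\item[(a)] There is a subspace $U$ with $\dist[X;u_U]\le6\dist[X;Y]$.
\item[(b)] If $X,Y$ are jointly distributed and $Z=X+Y$, then
\[
\sum_z\Pr(Z=z)\dist[(X|Z=z);(Y|Z=z)]\le3\MI(X;Y)+2\Ent(Z)-\Ent(X)-\Ent(Y).
\]
\end{enumerate}
\end{fact}
The quantities $\Ent(X\bmod U)$ and $\Ent(X+u_U)-\Ent(X)$ are non-negative, with sum $2\dist[X;u_U]$ and difference $\Ent(X)-\dim U$. Thus
\begin{equation}\label{eq:close}
\max\big\{\Ent(X\bmod U),\ \Ent(X+u_U)-\Ent(X),\ |\Ent(X)-\dim U|\big\}\le2\dist[X;u_U].
\end{equation}
A function $f$ of subspaces, or of tuples of subspaces, is \emph{submodular} if $f(N+N')+f(N\cap N')\le f(N)+f(N')$. Its minimizers are closed under intersection. It therefore has a smallest minimizer, which is fixed by all its symmetries. One example is $N\mapsto\Ent(X\bmod N)$.

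%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Density Region}\label{sec:main}
Our main result characterizes the achievable densities. It also shows that the sparse matrices can be given any property which is typical of independent Bernoulli matrices.
\begin{theorem}\label{thm:main}
Fix $J$, $K$ and positive rational rates.
\begin{enumerate}
\item[(i)] A vector $\delta\in[0,\frac12]^{J\times K}$ is achievable if and only if
\begin{equation}\label{eq:region}
\sum_{(s,t)\in S}Q_sR_t\,h(\delta_{st})\ge\mu(S)\qquad\text{for all }S\subseteq[J]\times[K].
\end{equation}
If \eqref{eq:region} fails, then for some $\epsilon>0$ the event in Definition \ref{def:ach} has probability $2^{-\Omega(n^2)}$.
\item[(ii)] Suppose that \eqref{eq:region} holds and all $\delta_{st}>0$. Let $\cG_n$ be any set which contains a $\delta$-array of size $n$ with probability at least $1/2$. For every $\epsilon>0$, a uniform array of size at least $(1+\epsilon)n$ reduces to a member of $\cG_n$ with probability tending to $1$.
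\end{enumerate}
\end{theorem}
In Section \ref{sec:num} we compute $\mu$ in two cases and obtain the following. Here $D(r)=0$ for $r\ge1$.
\begin{corollary}\label{cor:eq}
Let $J=1$, $Q_1=1$ and all $R_t\le1$. If $K\le4$, then $\delta=0$ is achievable. For any $K$, if all terminals have rate $R$, then $\delta$ is achievable if and only if
\[
R\sum_{t=1}^K\big(1-R-h(\delta_t)\big)^+\le1 .
\]
In this case the least achievable common density is $D\big(R+\frac1{KR}\big)$.
\end{corollary}
To prove achievability we start from a sparse array, change the bases at random, and measure how far the result is from uniform. Let
\[
\Gamma=\max_S\Big\{\mu(S)-\sum_{(s,t)\in S}Q_sR_t\,h(\delta_{st})\Big\}.
\]
The empty set gives $\Gamma\ge0$, and \eqref{eq:region} says that $\Gamma=0$.
\begin{theorem}\label{thm:ent}
Let $\delta\in(0,\frac12]^{J\times K}$. Let $G$ be a $\delta$-array of size $n$, and let $g$ and $P$ be uniform invertible block-diagonal matrices, all three independent. Then $\Delta(gGP)=(\Gamma+o(1))n^2$.
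\end{theorem}
Both theorems are unchanged if the rates are multiplied by their least common denominator and $n$ is divided by it. In their proofs we therefore assume integer rates.

\subsection{A Lower Bound Via Counting Orbits}
\begin{lemma}\label{lem:orbit}
Let $G$ be any array of size $n$. Consider the linear map $\Lambda(X,Y)=(X_sG_{st}+G_{st}Y_t)_{(s,t)\in S}$ on pairs of block-diagonal square matrices. The orbit of $G$, restricted to the blocks in $S$, has $2^{\rank\Lambda+O(n)}$ elements, and
\[
\rank\Lambda\le\Big(\sum_{(s,t)\in S}Q_sR_t-\mu(S)\Big)n^2 .
\]
\end{lemma}
\begin{proof}
The kernel of $\Lambda$ is an algebra, and its units correspond to the stabilizer of $(G_{st})_{(s,t)\in S}$. This algebra acts faithfully in dimension $O(n)$, so modulo its radical it is a product of $O(n)$ matrix algebras over finite fields. More than a quarter of the elements of each factor are invertible. The stabilizer thus has $2^{\dim\ker\Lambda-O(n)}$ elements, which gives the first statement.

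The rank of $\Lambda$ may be computed over $\overline\F_2$. Fix a split $W$, and reduce each column of terminal $t$ in $\Lambda(X,Y)$ modulo $V_t(G)+E_t^S+W$. This reduction maps the target of $\Lambda$ onto a space of dimension $n\sum_tR_t\codim(V_t(G)+E_t^S+W)$. The reduced value depends only on the columns of $X$ modulo $W$, that is, on $n\,c(W)$ parameters. So the cokernel of $\Lambda$ has dimension at least $n\lambda_S(G)\ge\mu(S)n^2$.
\end{proof}

\subsection{Analyzing Joint Sparsification Via Entropy}
Assume that all $\delta_{st}>0$, and put $A=gGP$. Let $x^t\in E$ be distributed as a column of terminal $t$ in $G$. For a subspace $C\subseteq E$, let
\[
\phi_t(C)=\Ent(x^t\bmod C),\qquad d_t(C)=\codim C-\phi_t(C)=\Delta(x^t+u_C).
\]
The function $d_t$ is non-increasing. For an array $B$, define
\[
\sigma(B)=\max_{W\text{ split}}\Big\{\sum_tR_t\,d_t\big(V_t(B)+W\big)-c(W)\Big\}.
\]
Define $\sigma(B^\top)$ in the same way, with sources and terminals exchanged. We will show that increasing $n$ by one adds at most about $\sigma(G)+\sigma(G^\top)$ to the deficiency of $A$. The next proposition, proved in Appendix \ref{app:sigma}, bounds these terms.
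\begin{proposition}\label{prop:sigma}
For a $\delta$-array $G$ of size $n$, both $\Ex\,\sigma(G)$ and $\Ex\,\sigma(G^\top)$ are at most $(\Gamma+o(1))n$.
\end{proposition}
Fix an integer $k$ with $1/k<\min\delta_{st}$. Define $0<\theta_0<\dots<\theta_k=1/k$ by $\theta_{i+1}=2\theta_i(1-\theta_i)$. A \emph{test vector} is a random vector in $E$ which either has the law of some $x^t$, or has i.i.d.\ Bernoulli$(\theta_i)$ coordinates for some $i$. Auxiliary vectors below are drawn independently of everything else. Constants in $O(\cdot)$ do not depend on $k$ unless indicated.

\begin{lemma}\label{lem:sub}
Let $\cF$ be a random variable which determines $A$. Suppose that, for some $\xi\ge0$,
\begin{equation}\label{eq:dec}
\MI(gx;Z|\cF)\le\xi\,(n+\Ent(Z))
\end{equation}
whenever $x$ is a test vector independent of $(g,\cF,Z)$. Let $b_s$ be a uniformly chosen column of the block $g_s$ of $g$. Then
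\[
\sum_tR_t\,\Delta\big(gx^t+u_{V_t(A)}\,\big|\,\cF\big)\le\sum_sQ_s\,\Delta(b_s|\cF)+\Ex\,\sigma(G)+O(\omega),
\]
where $\omega=(\xi+h(1/k))n+O_k(\sqrt n)$.
\end{lemma}
\begin{proof}
\emph{Step 1: finding a subspace.} Let $a_i=\Ent(gz|\cF)$ for a Bernoulli$(\theta_i)$ vector $z$. Since $0\le a_i\le\dim E$, some $i<k$ has $a_{i+1}-a_i\le(\dim E)/k$. Let $z,z'$ be independent Bernoulli$(\theta_i)$ vectors, so that $z+z'$ is Bernoulli$(\theta_{i+1})$. Put $v=gz$, $v'=gz'$ and $\cF^+=(\cF,v+v')$.

Apply Fact \ref{fact:pfr}(b) to $v,v'$ for each value of $\cF$. By \eqref{eq:dec} and the choice of $i$, its right side has mean $O(\omega)$. Then apply Fact \ref{fact:pfr}(a) for each value of $\cF^+$. By \eqref{eq:close}, we obtain a subspace $U$, determined by $\cF^+$, with
\begin{equation}\label{eq:U}
\Ent(v\bmod U|\cF^+)=O(\omega),\qquad\Ent(v|\cF^+)\ge\Ex\dim U-O(\omega).
\end{equation}
Let $W=\bigoplus_sW_s$ with $W_s=U\cap E_s$.

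\emph{Step 2: the left side.} Fix $t$ and put $V=V_t(A)=gV_t(G)$. As $\theta_i<\min\delta_{st}$, we can write $x^t=z+y$, where $y$ is an independent vector with Bernoulli coordinates. Put $w=gy$. By \eqref{eq:dec},
\begin{equation}\label{eq:vw}
\MI(v;w|\cF^+)\le\MI(v,v';w|\cF)\le\MI(v;w|\cF)+\MI(v';w,v|\cF)=O(\omega).
\end{equation}
The chain rule, followed by further conditioning, gives
\[
\Ent(gx^t\bmod V|\cF)\ge\Ent\big((v+w)\bmod(V+U)\,\big|\,\cF^+\big)+\Ent\big(v\bmod V\,\big|\,v\bmod U,\,w,\,\cF^+\big).
\]
In the first term, condition also on $g,z,z'$, so that only $y$ is random. For every fixed $C$ we have $\Ent(y\bmod C)\ge\phi_t(C)-\Ent(z)$. The first term is thus at least $\Ex\,\phi_t(g^{-1}(V+U))-O(\omega)$.

The residues of $v$ modulo $V$ and modulo $U$ determine it modulo $V\cap U$. So the second term is at least
\[
\Ent(v|w,\cF^+)-\Ent(v\bmod U|\cF^+)-\Ex\dim(V\cap U)\ge\Ex\dim\big((V+U)/V\big)-O(\omega),
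\]
by \eqref{eq:U} and \eqref{eq:vw}. Subtracting both bounds from $\Ex\codim V$ gives
\[
\Delta(gx^t+u_V|\cF)\le\Ex\,d_t\big(V_t(G)+g^{-1}U\big)+O(\omega).
\]
The subspace $g^{-1}W\subseteq g^{-1}U$ is split, and $c(g^{-1}W)=c(W)$. Hence the left side in the lemma is at most $\Ex\,\sigma(G)+\Ex\,c(W)+O(\omega)$.

\emph{Step 3: bounding $c(W)$.} Let $e$ be a uniform unit vector of $E_s$, so that $b_s=ge$. The likelihood ratio of $(z+e,z'+e)$ with respect to $(z,z')$ is an average of $Q_sn$ i.i.d.\ variables of mean $1$, bounded in terms of $k$. The two laws are therefore within $O_k(n^{-1/2})$ in total variation.

Adding $e$ to both vectors does not change $v+v'$ or $U$. Laws on $O(n)$ bits at variation distance $\tau$ have entropies within $O(\tau n+1)$. Applying this for each value of $\cF$, and using \eqref{eq:U}, we get $\Ent((v+b_s)\bmod U|\cF^+)=O(\omega)$. By \eqref{eq:U} again, $\Ent(b_s\bmod U|\cF^+)=O(\omega)$. Since $b_s\in E_s$, it follows that
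\[
\Ent(b_s|\cF^+)\le\Ex\dim W_s+O(\omega).
\]
Finally, $z+z'$ is a test vector, so $\MI(v+v';b_s|\cF)=O(\omega)$. Thus $\Ex\dim(E_s/W_s)\le\Delta(b_s|\cF)+O(\omega)$. Multiply by $Q_s$ and sum over $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ent}]
For each $S$, the entropy of the blocks of $A$ in $S$ is at most that of the blocks of $G$ in $S$, plus the logarithm of the largest restricted orbit. Lemma \ref{lem:orbit} gives $\Delta(A)\ge\Gamma n^2-O(n)$. It remains to prove the upper bound.

\emph{Step 1: extra observations.} A \emph{sample} consists of $gx$ for one test vector $x$ of each law, and of $yP$ for one test vector $y$ of each law in the transposed problem. It has $O(kn)$ bits. Let $\pi_1,\pi_2,\dots$ be samples with independent test vectors, and put
\[
\cF_{n,p}=(A,\pi_1,\dots,\pi_p),\qquad\eta_p=\Ent(\pi_{p+1}|\cF_{n,p}).
\]
The sequence $\eta_p$ is non-increasing. Fix an integer $\ell\ge1$. If the later test vectors are independent of $(g,P,\cF_{n,p},Z)$, then
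\[
\Ent(\pi_{p+1}|\cF_{n,p},Z)\ge\frac1\ell\,\Ent(\pi_{p+1},\dots,\pi_{p+\ell}|\cF_{n,p},Z)\ge\eta_{p+\ell}-\frac{\Ent(Z)}\ell .
\]
So $\cF_{n,p}$ satisfies \eqref{eq:dec}, and its transposed version, with $\xi_{n,p}=(\eta_p-\eta_{p+\ell})/n+1/\ell$. By telescoping,
\begin{equation}\label{eq:avg}
\frac1{\ell^2}\sum_{p=0}^{\ell^2-1}\xi_{n,p}=O(k/\ell).
\end{equation}
Let $\omega_{n,p}$ be the corresponding $\omega$ of Lemma \ref{lem:sub}, and let
\[
\alpha_{n,p}=\sum_sQ_s\,\Delta(\text{a column of }g_s|\cF_{n,p})+\sum_tR_t\,\Delta(\text{a row of }P_t|\cF_{n,p}).
\]
The laws of $G$ and of the test vectors are invariant under permutations within blocks. Hence the joint law of $\cF_{n,p}$ and a column of $g_s$ is the same for every column, including a uniformly chosen one. The same holds for the rows of $P_t$.

\emph{Step 2: from size $n+1$ to size $n$.} At size $n+1$, let $\cZ$ consist of the last $Q_s$ columns of each $g_s$ and the last $R_t$ rows of each $P_t$. Then $\Delta(\cZ)=O(1)$, and subadditivity of entropy gives $\Delta(\cZ|\cF_{n+1,p})\ge\alpha_{n+1,p}$. By the chain rule,
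\begin{equation}\label{eq:chain}
\Delta(\cF_{n+1,p})+\alpha_{n+1,p}\le\Delta(\cF_{n+1,p}|\cZ)+O(1).
\end{equation}
Given $\cZ$, known changes of basis turn its columns and rows into the corresponding unit vectors, and act bijectively on $\cF_{n+1,p}$. Listing these coordinates last, we may assume that
\[
g=\begin{pmatrix}g'&0\\X&I\end{pmatrix},\qquad
G=\begin{pmatrix}G'&G_1\\G_2&*\end{pmatrix},\qquad
P=\begin{pmatrix}P'&Y\\0&I\end{pmatrix}.
\]
Here $(g',G',P')$ is the model of size $n$, and $X,Y$ are independent uniform block-diagonal matrices. With $A'=g'G'P'$,
\[
A=\begin{pmatrix}A'&g'G_1+A'(P')^{-1}Y\\G_2P'+X(g')^{-1}A'&*\end{pmatrix}.
\]
Each sample becomes a sample of size $n$ and $O(k)$ further bits. Thus $\cF_{n+1,p}$ consists of $\cF_{n,p}$, the two off-diagonal parts of $A$, and $O(kp+1)$ further bits.

The matrices $(P')^{-1}Y$ and $X(g')^{-1}$ are again uniform block-diagonal matrices, independent of everything else. The upper right part of $A$ therefore consists of $R_t$ columns of the form $g'x^t+u_{V_t(A')}$ for each $t$. The lower left part has the transposed description.

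Expand the deficiency of these $O(1)$ vectors, given $\cF_{n,p}$, by the chain rule. By \eqref{eq:dec}, dropping the conditioning on the earlier vectors changes each term by $O(\xi_{n,p}n)$. Now apply Lemma \ref{lem:sub} and its transpose. With \eqref{eq:chain}, this yields
\[
\Delta(\cF_{n+1,p})+\alpha_{n+1,p}\le\Delta(\cF_{n,p})+\alpha_{n,p}+\Ex\,\sigma(G')+\Ex\,\sigma(G'^\top)+O(\omega_{n,p}+kp+1).
\]

\emph{Step 3: summation.} Sum this inequality over the sizes below $n$, and average over $0\le p<\ell^2$. We have $\alpha_{n,p}\ge0$ and $\Delta(A)\le\Delta(\cF_{n,p})$. Proposition \ref{prop:sigma} and \eqref{eq:avg} give
\[
\limsup_n\Delta(A)/n^2\le\Gamma+O\big(h(1/k)+k/\ell\big).
\]
Let $\ell\to\infty$ and then $k\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
When $\Gamma=0$, Theorem \ref{thm:ent} shows that a fraction $2^{-o(n^2)}$ of all arrays can be sparsified. Two lemmas take us from there to almost all arrays. The first combines Marton's sequential coupling \cite{Marton} with leftover hashing \cite{ILL}.
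\begin{lemma}\label{lem:couple}
Let $M$ be a random $a\times b$ binary matrix, and let $1\le w\le a$ be an integer. Then $M$ can be coupled with a uniform matrix $M'$ so that
\[
\Ex\rank(M-M')\le w+2(\Delta(M)+b)/w+b\,2^{-w/4}.
\]
\end{lemma}
\begin{proof}
Let $\nu$ be a law on $\F_2^a$ with deficiency $d$. Under $\nu$, the variable $\log(2^a\nu(x))$ has mean $d$, and its negative part has mean at most $1$. So the points with $\nu(x)>2^{w/2-a}$ have mass at most $2(d+1)/w$. Let $\nu'$ be the restriction of $\nu$ to the other points. By Parseval's identity, $\sum_\chi\widehat{\nu'}(\chi)^2=2^a\sum_x\nu'(x)^2\le2^{w/2}$.

A non-trivial character is trivial on a uniform $w$-dimensional subspace $W$ with probability at most $2^{-w}$. By Cauchy-Schwarz, the variation distance of $\nu\bmod W$ from uniform therefore has mean at most $2(d+1)/w+2^{-w/4}$.

Apply this to each column of $M$ given the preceding ones. The mean deficiencies sum to $\Delta(M)$. Fix $W$ for which the sum of the mean distances is at most its average. Generate the columns of $M$ and $M'$ in order. At each step, couple the column of $M$ modulo $W$ optimally with a uniform coset, and draw the column of $M'$ uniformly from that coset. Then $M'$ is uniform, and $\rank(M-M')$ is at most $w$ plus the number of steps at which the cosets differ.
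\end{proof}
A perturbation of low rank can destroy sparsity. The second lemma cancels it using a few spare rows and columns.
\begin{lemma}\label{lem:reduce}
For every $\epsilon>0$ there is $\eta>0$ with the following property. If $\cS_n$ contains at least a fraction $2^{-\eta n^2}$ of the arrays of size $n$, then a uniform array $B$ of size at least $(1+\epsilon)n$ reduces to a member of $\cS_n$ with probability tending to $1$.
\end{lemma}
\begin{proof}
Let $j=\lfloor\epsilon n/(3JK)\rfloor$. Apply Lemma \ref{lem:couple} to a uniform member of $\cS_n$, with $w=\lceil\sqrt\eta\,n\rceil$. The rank distance from a uniform array of size $n$ to $\cS_n$ then has mean $O(\sqrt\eta\,n)+o(n)$. Changing one column changes this distance by at most $1$. By the bounded differences inequality, for small $\eta$ it is at most $j$ with high probability.

Set aside $2JKj$ rows of each source and $Jj$ columns of each terminal. Listing them last, write
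\[
B=\begin{pmatrix}B^{11}&B^{12}\\B^{21}&B^{22}\end{pmatrix}.
\]
Let $F_{st}$ be a $K\times J$ grid of $j\times j$ matrices, with the identity in position $(t,s)$ and zeros elsewhere, and let $F=(F_{st})$. Each block row of $B^{22}$ is $2JKj\times JKj$, and has full column rank with high probability. In that case $H_2B^{22}=F$ for some block-diagonal $H_2$.

Choose block-diagonal $H_1$ and $P_1$ of full rank, with $Q_sn$ rows and $R_tn$ columns in the respective blocks, such that $H_1B^{12}=0$ and $H_2B^{21}P_1=0$. This is possible, since each block faces $JKj$ constraints. These choices do not involve $B^{11}$, so $B^\circ=H_1B^{11}P_1$ is a uniform array of size $n$. With high probability, $B^\circ+T\in\cS_n$ for some $T$ of rank at most $j$.

Factor $T_{st}=L_{st}M_{st}$ with inner dimension $j$. Let $L_s=(L_{s1},\dots,L_{sK})$, and let $M_t$ be the stack of $M_{1t},\dots,M_{Jt}$. For $L=\mathrm{diag}(L_s)$ and $M=\mathrm{diag}(M_t)$ we have $LFM=T$. Hence
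\[
\begin{pmatrix}H_1&LH_2\end{pmatrix}B\begin{pmatrix}P_1\\M\end{pmatrix}=B^\circ+T .
\]
The outer factors have full rank, and are block-diagonal in the original order of the coordinates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (ii), Theorem \ref{thm:ent} gives $\Delta(A)=o(n^2)$. Conditioned on $G\in\cG_n$, the array $A$ has deficiency at most $2\Delta(A)+2$. So the orbits of the members of $\cG_n$ cover a fraction $2^{-o(n^2)}$ of all arrays, and Lemma \ref{lem:reduce} applies.

For achievability in (i), first raise any zero entries of $\delta$ slightly. Apply (ii), with $\epsilon'$ in place of $\epsilon$, to the arrays with densities at most $\delta_{st}+\epsilon'$. Complete $H$ and $P$ to invertible block-diagonal matrices. The added rows and columns raise the densities by $O(\epsilon')$, and $\epsilon'$ is arbitrary.

For the converse, suppose that $S$ violates \eqref{eq:region}. Put $\delta'_{st}=\min\{\delta_{st}+\epsilon,\frac12\}$ and $\beta=\sum_{(s,t)\in S}Q_sR_th(\delta'_{st})$. For small $\epsilon$ we have $\beta<\mu(S)$. There are at most $2^{\beta n^2}$ choices of blocks in $S$ with the required densities. By Lemma \ref{lem:orbit}, their orbits have total probability at most $2^{(\beta-\mu(S))n^2+O(n)}$.
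\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Decoding at the Terminals}\label{sec:dec}
We return to one uniform binary source, with $Q_1=1$. Terminal $t$ observes the source through a binary symmetric channel with crossover probability $p_t<1/2$, where $h(p_t)<R_t\le1$.
\begin{corollary}\label{cor:dec}
Fix $\epsilon>0$, and let $B$ be a uniform array of size at least $(1+\epsilon)n$. Each of the following holds with probability tending to $1$.
\begin{enumerate}
\item[(a)] If $\delta$ is achievable, there are $H$ and $P_t$ such that each $HB_tP_t$ is an $n\times R_tn$ matrix of density at most $\delta_t+\epsilon$, and every terminal recovers the $n$ source bits with vanishing error by minimum-weight decoding.
\item[(b)] If $\delta=0$ is achievable, there are $H$ and $P_t$ such that each $HB_tP_t$ has $O(\log n)$ ones per column, and every terminal recovers the $n$ source bits with vanishing error in polynomial time.
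\end{enumerate}
\end{corollary}
\begin{proof}
(a) We may assume that all $\delta_t>0$. Let $G_t$ be the block of terminal $t$ in a $\delta$-array. Each of the $2^{o(n)}$ non-zero vectors $v$ of weight at most $\sqrt n$ satisfies $vG_t=0$ with probability at most $(1-\delta_t)^{R_tn}$. For every heavier $v$, this probability is $2^{-R_tn+o(n)}$. A typical noise vector has at most $2^{h(p_t)n+o(n)}$ competitors, so the mean error probability tends to $0$. Apply Markov's inequality and Theorem \ref{thm:main}(ii).

(b) Fix a small $\eta>0$. For large $m$, half of the arrays of size $m$ lie in the orbits of at most $2^{\eta m^2}$ sparse arrays. By Lemma \ref{lem:orbit}, with $S$ the set of all blocks, the map $\Lambda$ of one of these arrays $L$ has a cokernel of dimension at most $2\eta m^2$. Block $t$ alone forces this dimension to be at least $(m-\rank L_t)(R_tm-\rank L_t)$. Hence $\rank L_t\ge(R_t-\sqrt{2\eta})m>h(p_t)m$.

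For the direct sum of $r=\lceil n/m\rceil$ copies of $L$, the dimension of the cokernel is multiplied by $r^2$. By Lemmas \ref{lem:orbit} and \ref{lem:reduce}, with high probability $B$ reduces to this direct sum.

Group the copies into blocks of length between $C\log n$ and $2C\log n$, and multiply each block on the left by a uniform invertible matrix. In every block, each terminal now sees a uniformly random linear code of rate below capacity. For large $C$, its mean error probability is at most $n^{-2}$. So some choice of these matrices serves all blocks and terminals, and each block can be decoded by exhaustive search. The $rm-n$ surplus source bits are set to zero.
\end{proof}
For $K\le4$, the decomposition into bounded pieces used in (b) also follows from \cite{Eckert}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Evaluating the Region}\label{sec:num}
\begin{proof}[Proof of Corollary \ref{cor:eq}]
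Identify $S$ with a set of terminals, and let $B$ be generic over $\overline\F_2$. Suppose that $\codim W=an>0$ and $\codim(V_t(B)+W)=y_tan$. Then $B_t\bmod W$ is an $an\times R_tn$ matrix of rank $(1-y_t)an$. For fixed $W$, this is a condition of codimension $y_ta(R_t-(1-y_t)a)n^2$ on $B_t$.

The possible $W$ form a variety of dimension $a(1-a)n^2$. For generic $B$, the sum of the codimensions over $t\in S$ cannot exceed this dimension. Rearranging,
\begin{equation}\label{eq:euler}
\sum_{t\in S}R_ty_t-1\le a\Big(\sum_{t\in S}y_t(1-y_t)-1\Big).
\end{equation}
The value of $W$ in \eqref{eq:mu} is $an$ times the left side. If $|S|\le4$, the right side is at most $0$, so $\mu(S)=0$.

Now let all rates equal $R$. If the left side of \eqref{eq:euler} is positive, then $a\le1$ implies $\sum_Sy_t^2\le(1-R)\sum_Sy_t$. By Cauchy-Schwarz, $\sum_Sy_t\le|S|(1-R)$. Hence $\mu(S)\le(|S|R(1-R)-1)^+$. The choices $W=0$ and $W=E$ give the reverse inequality for every $B$. Substituting in \eqref{eq:region} completes the proof.
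\end{proof}
For $R=1/2$, the least common density is as follows. Separate sparsification gives $D(1/2)\approx0.110$ for every $K$.
\begin{center}
\begin{tabular}{c|ccccccc}
$K$&$\le4$&$5$&$6$&$8$&$10$&$20$&$\to\infty$\\\hline
density&$0$&$0.013$&$0.025$&$0.042$&$0.053$&$0.079$&$0.110$
\end{tabular}
\end{center}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conc}
For uniform binary transfer matrices and invertible source codes, counting orbits gives the only obstructions to joint sparsification. The distortion-rate curve of \cite{ABCL} is the limit of the exact answer as the number of terminals grows. We leave open the complexity of finding $H$ and the $P_t$, the region for worst-case transfer matrices, and the case in which $H$ compresses the source.

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition \ref{prop:sigma}}\label{app:sigma}
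We first find one array, not necessarily sparse, for which $\sigma$ is small (Lemma \ref{lem:generic}). We then show that one such array controls all large $\delta$-arrays (Lemma \ref{lem:transfer}). Of the results of Section \ref{sec:main}, only Lemma \ref{lem:couple} is used.

\begin{lemma}\label{lem:generic}
Let $B$ be a binary array of size $n$, and put
\[
\gamma=\max_S\Big\{\lambda_S(B)-n\sum_{(s,t)\in S}Q_sR_th(\delta_{st})\Big\},
\]
with $\lambda_S$ computed over $\F_2$. Some invertible block-diagonal $g$ satisfies $\sigma(g^{-1}B)\le\gamma+o(n)$, uniformly in $B$.
\end{lemma}
\begin{proof}
For a tuple $N=(N_1,\dots,N_K)$ of subspaces of $E$, let
\[
f(N)=\min_{W\text{ split}}\Big\{c(W)-\sum_tR_t\codim\big(V_t(B)+W+N_t\big)\Big\},\qquad\phi(N)=\sum_tR_t\phi_t(N_t).
\]
The expression in braces is jointly submodular in $(W,N)$, so $f$ is submodular. Also $|f|=O(n)$, and adding a dimension to $N_t$ raises $f$ by an amount in $[0,R_t]$. Consequently, for any matrices $g,g'$, the function $N\mapsto f(gN)$ is submodular, and
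\begin{equation}\label{eq:lip}
|f(gN)-f(g'N)|=O(\rank(g-g')).
\end{equation}
For the tuple $E^S=(E^S_t)_t$, the definitions give $f(E^S)+\phi(E^S)\ge-\gamma$. For invertible block-diagonal $g$, taking $N_t=g^{-1}V_t(B)+W$ shows that
\begin{equation}\label{eq:sigf}
-\sigma(g^{-1}B)\ge\min_N\{f(gN)+\phi(N)\}.
\end{equation}

Fix $0<\epsilon<1/2$. Let $g$ be the block-diagonal part of a uniform square matrix $\hat g$, so that $g$ has independent columns. Consider the submodular function
\[
\psi_g(N)=(1-2\epsilon)f(gN)+\epsilon\sum_tR_t\dim N_t+\phi(N).
\]
Adding a dimension to $N_t$ raises $\psi_g-\phi$ by an amount in $[\epsilon R_t,(1-\epsilon)R_t]$.

For a set $T$ of coordinates, let $E[T]$ be the space of vectors supported on $T$. Let $N(T)$ be the smallest minimizer of $\psi_g$ among tuples in $E[T]$. It depends only on the columns of $g$ in $T$. If $T'\subseteq T$, then
\[
\psi_g\big(N(T)\cap N(T')\big)\le\psi_g(N(T'))+\psi_g(N(T))-\psi_g\big(N(T)+N(T')\big)\le\psi_g(N(T')),
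\]
so $N(T')\subseteq N(T)$.

Write $\dim N=\sum_t\dim N_t$. The mean of $\dim N(T)$, over $g$ and a random $T$ of given size, grows with that size and is at most $K\dim E$. Hence we can fix $T$, with $|T|\ge(1-\epsilon)\dim E$, such that
\begin{equation}\label{eq:incr}
\frac1{|T|}\sum_{i\in T}\Ex\big[\dim N(T)-\dim N(T\setminus i)\big]\le K/\epsilon .
\end{equation}
Put $N=N(T)$. We show that $N$ carries little information about $g$.

\begin{claim}\label{claim:few}
Fix $\ell$, an index $i\in T$, and all columns of $g$ except the $i$th. Let $N^-=N(T\setminus i)$. As the $i$th column varies, $N$ takes at most $2^{o(n)}$ values with $\dim N-\dim N^-\le\ell$. The bound is uniform in $B$, $i$ and the fixed columns.
\end{claim}
\begin{proof}[Proof of the claim]
Fix $t$, and write $x=x^t$ and $C=N_t^-$. For $z\in E[T]/C$, let
\[
\|z\|=\sup_\varphi\big|\Ex\,\varphi(x+z)-\Ex\,\varphi(x)\big|,
\]
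where $\varphi$ ranges over the functions on $E$ which are constant on cosets of $C$ and $1$-Lipschitz in Hamming distance. This class is closed under translation, so $\|z+z'\|\le\|z\|+\|z'\|$. Call $z$ \emph{short} if $\|z\|\le n^{2/3}$. The set of short vectors does not depend on the $i$th column. It suffices to show that $Z=N_t/C$ is spanned by short vectors when $\dim Z\le\ell$, and that there are $2^{o(n)}$ short vectors.

Let $Z_0$ be the span of the short vectors in $Z$. For each $z\in Z\setminus Z_0$, choose $\varphi_z$ witnessing $\|z\|>n^{2/3}$, and consider the test $|\varphi_z(\cdot)-\Ex\,\varphi_z(x)|<n^{2/3}/2$. By the bounded differences inequality, with probability $1-o(1)$ the vector $x$ passes all these tests, while each $x+z$ with $z\in Z\setminus Z_0$ fails its own test.

A coset of $N_t$ contains at most $2^\ell$ cosets of $C$. By Fano's inequality, $\phi_t(C+Z_0)\le\phi_t(N_t)+o(1)$. If $Z_0\ne Z$, replacing $N_t$ by $C+Z_0$ would lower $\psi_g$ by at least $\epsilon R_t-o(1)$. So $Z_0=Z$ for large $n$.

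To count short vectors, let $Y_j$ be a sum of $2^j$ independent uniform short vectors, for $j\le\kappa=\lfloor\frac16\log n\rfloor$. Then $\|Y_j\|\le n^{5/6}$. Let $\bar x=x\bmod C$. Flipping a coordinate changes probabilities by a bounded factor, so $\Phi(y)=-\log\Pr(x\in y+C)$ is $O(1)$-Lipschitz. As in \cite{PW}, it follows that
\[
\Ent(\bar x+Y_j)\le\Ex\,\Phi(x+Y_j)\le\Ent(\bar x)+O(n^{5/6}).
\]
Some $j<\kappa$ has $\dist[Y_j;Y_j]=\Ent(Y_{j+1})-\Ent(Y_j)=O(n/\kappa)$. Fact \ref{fact:pfr}(a) gives a subspace $U\subseteq E[T]/C$ with $\dist[Y_j;u_U]=o(n)$. By submodularity of the entropy of independent sums, and by \eqref{eq:close},
\[
\Ent(\bar x+u_U)\le\Ent(\bar x+Y_j+u_U)\le\Ent(\bar x+Y_j)+\Ent(Y_j+u_U)-\Ent(Y_j)\le\Ent(\bar x)+o(n).
\]
That is, $\phi_t(C+U)\le\phi_t(C)-\dim U+o(n)$.

Intersecting $C+U$ with $E[T\setminus i]$ loses at most one dimension. Put this intersection in place of $N_t^-$. Since $N^-$ is a minimizer, $0\le(1-\epsilon)\dim U-\dim U+o(n)$. Thus $\dim U=o(n)$, and \eqref{eq:close} gives $\Ent(Y_0)\le\Ent(Y_j)=o(n)$. As $Y_0$ is uniform on the short vectors, the claim follows.
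\end{proof}

Let $g^{(i)}$ be the $i$th column of $g$, and $g^{(-i)}$ the other columns. Given $g^{(-i)}$, the tuple $N$ takes at most $2^{O(n)}$ values. Independence of the columns, Claim \ref{claim:few}, and Markov's inequality applied to \eqref{eq:incr} give
\[
\Ent(N)\le\sum_{i\in T}\MI\big(N;g^{(i)}\big|g^{(-i)}\big)\le o(n^2)+O\big(n^2/(\epsilon\ell)\big).
\]
As $\ell$ is arbitrary, $\Delta(\hat g|N)=\Ent(N)=o(n^2)$.

Apply Lemma \ref{lem:couple} to $\hat g$ for each value of $N$, and take block-diagonal parts. We obtain a copy $g'$ of $g$, \emph{independent of $N$}, with $\Ex\rank(g-g')=o(n)$. Let $\bar\psi$ be the average of the functions $\psi_g$. By \eqref{eq:lip},
\[
\Ex\,\psi_g(N)\ge\Ex\,\bar\psi(N)-o(n)\ge\min\bar\psi-o(n).
\]

The function $\bar\psi$ is submodular, and invariant under permutations of coordinates within each $E_s$. Its smallest minimizer $N^*$ is therefore invariant too. If a vector of $N^*_t$ is not constant on block $s$, then adding its image under a transposition gives a vector of weight $2$. In that case $N_t^*$ contains all even-weight vectors of $E_s$. Hence $N^*$ is within $O(1)$ dimensions of some tuple $E^S$. Since $gE^S\subseteq E^S$ and $\Ex\corank g=O(1)$, we get $\min\bar\psi\ge-\gamma-O(\epsilon n)-O(1)$.

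Intersecting a tuple with $E[T]$ changes $\psi_g$ by $O(\epsilon n)$. Altogether,
\[
\Ex\min_{N'}\{f(gN')+\phi(N')\}\ge-\gamma-O(\epsilon n)-o(n).
\]
Each $g$ can be made invertible by a block-diagonal change of rank $\corank g$. By \eqref{eq:lip}, this costs $O(1)$ on average. Now use \eqref{eq:sigf} and let $\epsilon\to0$.
\end{proof}

The next lemma is an entropic counterpart of Crawley-Boevey's comparison between a fixed representation and a large general one \cite{CB2}.
\begin{lemma}\label{lem:transfer}
Let $L$ be a fixed binary array of size $m$, and let $G$ be a $\delta$-array of size $n$. Then $\limsup_n\Ex\,\sigma(G^\top)/n\le\sigma(L)/m$.
\end{lemma}
\begin{proof}
Let $X$ and $Y$ be uniform block-diagonal matrices, with blocks $Q_sm\times Q_sn$ and $R_tm\times R_tn$ respectively. Let $G_0$ have blocks $Q_sm\times R_tn$ with i.i.d.\ Bernoulli$(\delta_{st})$ entries. Take $X,Y,G_0,G$ independent, and put
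\[
\zeta=LY+G_0,\qquad\Xi=XG+\zeta .
\]
We bound $\Delta(\Xi|G)$ by rows and then by columns.

\emph{Rows.} Fix $G$, and let $W$ attain $\sigma(G^\top)$. Reducing the rows of $\Xi$ modulo $W$ does not increase its deficiency. The reduced rows of $XG+G_0$ are independent, with total deficiency $m\sum_sQ_sd_s(V_s(G^\top)+W)$ in the notation of the transposed problem. The reduction of $LY$ is determined by that of $Y$, which has $m\,c(W)$ bits. Hence
\[
\Delta(\Xi|G)\ge m\,\Ex\,\sigma(G^\top).
\]

\emph{Columns.} The columns $\zeta_j$ of $\zeta$ are independent and lie in a fixed space. Let $p_j$ be the density of $\zeta_j$ relative to the uniform law. It is bounded above and below by positive constants. For a split subspace $Z$ of that space, let $p_j^Z$ be the average of $p_j$ over cosets of $Z$. Put $p=\prod_jp_j$ and $p^Z=\prod_jp_j^Z$. Since $X$ is uniform on an additive group, Jensen's inequality gives
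\[
\Delta(\Xi|G)=\Ex_{G,\zeta}\log\Ex_X\,p(\zeta+XG)\le\Ex_\zeta\log\Ex_{X,G}\,p(\zeta+XG).
\]
Let $Z_s(X)$ be the common kernel of the row vectors $a$ for which $aX_s$ has weight at most $\sqrt n$, and let $Z(X)=\bigoplus_sZ_s(X)$. Linearly independent vectors $a$ give independent uniform vectors $aX_s$. Therefore $\Pr(Z(X)=Z)\le2^{-n\,c(Z)+o(n)}$.

Fix $X$ and put $Z=Z(X)$. A character which is non-trivial on $Z$ has bias at most $(1-2\min\delta_{st})^{\sqrt n}$ on each column of $XG$. Adding $u_Z$ to that column thus changes its law by $o(1)$. The columns of $G$ are independent, so
\[
\Ex_G\,p(\zeta+XG)\le2^{o(n)}\,\Ex_G\,p^Z(\zeta+XG).
\]
It follows that
\[
\Ex_{X,G}\,p(\zeta+XG)\le\sum_Z2^{-n\,c(Z)+o(n)}q_Z(\zeta),\qquad q_Z(\zeta)=\Ex_{X,G}\big[p^Z(\zeta+XG)\,\big|\,Z(X)=Z\big].
\]
Each $q_Z$ is a probability density which is invariant under adding elements of $Z$ to columns. Hence $\Ex_\zeta[q_Z(\zeta)/p^Z(\zeta)]=1$. There are boundedly many $Z$, so Jensen's inequality bounds $\Ex_\zeta\log\sum_Z(q_Z/p^Z)(\zeta)$ by a constant. We conclude that
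\[
\Delta(\Xi|G)\le\Ex\max_Z\{\log p^Z(\zeta)-n\,c(Z)\}+o(n).
\]
Here $\log p^Z(\zeta)$ is a sum of $O(n)$ independent bounded terms, with mean $n\sum_tR_td_t(V_t(L)+Z)$. The right side is therefore at most $n\sigma(L)+o(n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sigma}]
Fix $\epsilon>0$. Choose $n_0$ such that $\min_B\lambda_S(B)\le(\mu(S)+\epsilon)n_0$ for every $S$, the minimum being over arrays of size $n_0$ over $\overline\F_2$. Grassmannians are complete varieties, so each set $\{B:\lambda_S(B)\ge a\}$ is Zariski closed. The minimizers for each $S$ thus form a non-empty open set, and one array $B$ is a minimizer for all $S$. Its entries lie in $\F_{2^r}$, where $r$ can be taken arbitrarily large.

Identify $\F_{2^r}$ with $\F_2^r$, so that $B$ becomes a binary array $\tilde B$ of size $m=rn_0$. The function of $W$ maximized in $\lambda_S(\tilde B)$ is the negative of a submodular function, and is invariant under multiplication by non-zero elements of $\F_{2^r}$. It therefore has a maximizer which is an $\F_{2^r}$-subspace. Hence, over $\F_2$,
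\[
\lambda_S(\tilde B)\le r\lambda_S(B)\le(\mu(S)+\epsilon)m .
\]
For large $r$, Lemma \ref{lem:generic} gives an array $L$ with $\sigma(L)\le(\Gamma+2\epsilon)m$. Since $\epsilon$ is arbitrary, Lemma \ref{lem:transfer} gives $\Ex\,\sigma(G^\top)\le(\Gamma+o(1))n$.

In particular, for every $\epsilon>0$ some array $L'$ of some size $m'$ has $\sigma(L'^\top)\le(\Gamma+\epsilon)m'$. Applying Lemma \ref{lem:transfer} to the transposed problem gives $\Ex\,\sigma(G)\le(\Gamma+o(1))n$.
\end{proof}
\end{document}
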